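# A leaf-insertion proof for the Prize Collecting Steiner Tree Problem on trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper revisits the result of Haouari, Layeb and Sherali that the Prize Collecting Steiner Tree Problem (PCSTP) on a tree, although $\mathcal{NP}$-hard, is solvable in pseudo-polynomial time. For $n$ nodes, nonnegative integer prizes and an integer quota, the bound is $O(n(\bar Q+1))$ arithmetic operations, where $\bar Q\ge 0$ is the total prize minus the quota. We give a short, self-contained proof based on one local observation: attaching a leaf to the tree amounts to inserting two parallel arcs into a path problem. The proof uses no depth-first ordering, no reformulation in terms of discarded branches, and no auxiliary tree subproblems. The bound is known, and the resulting algorithm is a form of depth-first dynamic programming. The contribution is the proof.

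*Keywords:* Steiner tree; Tree knapsack; Dynamic programming; Constrained shortest path

## 1. Introduction

The Steiner tree problem asks for a cheapest tree connecting prescribed nodes of a graph. In its prize collecting version, the nodes to be connected must be chosen as well. The data are a connected graph on $V=\{1,\ldots,n\}$ with root 1, nonnegative edge costs, a prize $p_j\ge 0$ and a penalty $\gamma_j$ for each node $j\ne 1$, and a quota $Q$. The *Prize Collecting Steiner Tree Problem* (**PCSTP**) asks for a subtree that contains the root, collects a prize of at least $Q$, and has minimum cost. Here a subtree pays for its edges and for the penalties of the nodes that it omits. Meeting the quota is the same as forgoing a prize of at most

$$\bar Q=\sum_{j\ne 1}p_j-Q .$$

Throughout, the prizes and the quota are nonnegative integers, as is implicit in the pseudo-polynomial bound. We assume $\bar Q\ge 0$, since otherwise the instance is infeasible. Running times count arithmetic operations, comparisons and memory accesses at unit cost.

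The case where the graph is itself a tree arises when a spanning tree is to be pruned optimally, as in the span-and-prune heuristic of Haouari et al. [1]. Their main theoretical result is that this case is weakly $\mathcal{NP}$-hard and solvable in $O(n\bar Q)$ time [1, Propositions 2 and 3]. (We write $\bar Q+1$ in order to cover $\bar Q=0$.) They express pruning as a knapsack problem over discarded branches, number the nodes in preorder, and pass to a constrained longest path problem.

The closest earlier work concerns the tree knapsack problem. Johnson and Niemi [2] solved it in time proportional to the number of nodes times the capacity by left-right dynamic programming, and Cho and Shaw [3] gave a depth-first variant. A compact folklore version scans the nodes in preorder and either takes the current node or skips its whole subtree. Nishino et al. [4] ran a knapsack recursion on a decision diagram representing the rooted subtrees, so the encoding of subtrees by paths is also known. Kumabe et al. [5] recovered the algorithms of [2,3] from a more general recursion that hands a table from one subtree to the next.

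In this paper, we obtain the path encoding, together with all its numerical data, by induction on an arbitrary leaf. The operations involved are familiar. Absorbing a leaf into its parent is the usual way to treat trees when there is no quota (see [6]), and subdividing and doubling edges are the operations that generate series-parallel networks [7]. We have not seen them combined to prove this result.

Section 2 contains the proofs, Section 3 compares them with the earlier arguments, and Section 4 concludes.

## 2. The PCSTP on trees

Let $T$ be a tree on $V$, rooted at node 1. We use the following notation:

- $c_j$ is the cost of the edge joining node $j\neq 1$ to its parent;
- a *rooted set* is a set $S\subseteq V$ that contains the root and the parent of each of its other members;
- the *cost* of $S$ is $\sum_{j\in S\setminus\{1\}}c_j+\sum_{j\notin S}\gamma_j$, and its *loss* is $\sum_{j\notin S}p_j$.

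The PCSTP on $T$ thus asks for a cheapest rooted set of loss at most $\bar Q$. We allow the root to carry a prize and a penalty too. They enter neither the cost nor the loss.

### 2.1. $\mathcal{NP}$-hardness

For completeness, we first recall the star reduction of [1], specialized to Subset Sum.

**Proposition 1.** *The PCSTP is $\mathcal{NP}$-hard on stars with integer data and zero penalties.*

**Proof.** Given positive integers $b_2,\ldots,b_n$ and a target $Q\le\sum_j b_j$, take the star with center 1 and set $c_j=p_j=b_j$ and $\gamma_j=0$. Each solution costs exactly what it collects. Hence the optimal value is $Q$ if and only if some of the $b_j$ sum to $Q$. ■

### 2.2. A path-based formulation

Our digraphs may have parallel arcs. Each arc $e$ carries a pair $(l_e,d_e)$, consisting of a *length* and a nonnegative integer *demand*. Both quantities add up along paths.

**Proposition 2.** *In $O(n)$ time, one can construct an acyclic digraph with a source $s$, a sink $t$ and $2n-1$ arcs, including one arc $e_j$ for each $j\in V$, such that*

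$$\mathcal P\longmapsto\{j: e_j\in\mathcal P\}$$

*is a bijection from the $s$–$t$ paths to the rooted sets of $T$ that turns length into cost and demand into loss.*

**Proof.** If $n=1$, take a single arc $e_1=(s,t)$ carrying $(0,0)$.

Otherwise, choose any leaf $j\ne 1$, with parent $i$. Delete $j$, add its prize and its penalty to those of $i$, and construct the digraph of this smaller instance $T'$ by induction. Let $e_i=(u,v)$. Redirect $e_i$ to a new vertex $v_j$, and join $v_j$ to $v$ by two parallel arcs:

$$u\xrightarrow{\;e_i\;}v\qquad\text{becomes}\qquad u\xrightarrow{\;e_i\;}v_j\;\underset{\bar e_j}{\overset{e_j}{\rightrightarrows}}\;v, \tag{1}$$

where $e_j$ carries $(c_j,0)$ and $\bar e_j$ carries $(\gamma_j,p_j)$. This adds two arcs and creates no directed cycle. Now consider a rooted set $S$ of $T'$ and its path.

- If $i\notin S$, then $j$ cannot be added to $S$. The cost and loss of $S$ are the same in $T$ as in $T'$, where the omission of $j$ was charged with that of $i$. The path avoids $e_i$, so it is unchanged as well.
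- If $i\in S$, then $S$ yields the two rooted sets $S\cup\{j\}$ and $S$ of $T$. The pair (cost, loss) increases by $(c_j,0)$ and by $(\gamma_j,p_j)$, respectively. The path uses $e_i$, so it yields two paths, through $e_j$ and through $\bar e_j$, with the same increases.

Every rooted set of $T$ and every $s$–$t$ path of the new digraph arises exactly once in this way, which completes the induction. If we maintain a list of the current leaves, each step takes constant time. ■

### 2.3. A pseudo-polynomial time algorithm

The main result now follows from the standard recursion for constrained paths [8], which we write out.

**Proposition 3.** *The PCSTP on a tree, with nonnegative integer prizes, an integer quota and $\bar Q\ge0$, can be solved in $O(n(\bar Q+1))$ time.*

**Proof.** In the digraph of Proposition 2, let $F(u,q)$ be the least length of a $u$–$t$ path of demand at most $q$, for $q=0,\ldots,\bar Q$, with $\min\emptyset=+\infty$. Then $F(t,q)=0$. For $u\ne t$, considering the first arc of the path gives

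$$F(u,q)=\min\{\,l_e+F(v,q-d_e) : e=(u,v),\ d_e\le q\,\}. \tag{2}$$

Evaluating (2) in reverse topological order examines each of the $2n-1$ arcs $\bar Q+1$ times. The optimal cost is $F(s,\bar Q)$. Following the minimizing arcs from $(s,\bar Q)$ gives an optimal path, and its arcs $e_j$ list an optimal rooted set. ■

Together, Propositions 1 and 3 show that the PCSTP on trees is weakly $\mathcal{NP}$-hard.

**Remark 1.** Neither Proposition 2 nor recursion (2) requires the costs, the penalties or the arc lengths to be integral or nonnegative.

### 2.4. The knapsack formulation

Haouari et al. [1] state their time bound for a 0-1 program that models the pruning of $T$. We did not need this program, but the same digraph solves it, even with arbitrary coefficients. It has the form

$$\text{Maximize}\quad\sum_{j\ne 1}g_jx_j \tag{3}$$

subject to:

$$\sum_{j\ne 1}a_jx_j\le\bar Q, \tag{4}$$

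$$x_i+x_j\le 1\quad\text{whenever $i$ is a proper descendant of $j\ne1$}, \tag{5}$$

$$x_j\in\{0,1\},\quad \forall j\ne 1. \tag{6}$$

In [1, (39)–(42)], $a_j$ is the prize lost and $g_j$ is the net saving obtained by removing $j$ and all its descendants.

**Proposition 4.** *For real $g_j$ and nonnegative integers $a_j$ and $\bar Q$, Problem (3)–(6) can be solved in $O(n(\bar Q+1))$ time.*

**Proof.** For a rooted set $S$, put $x_j=1$ if $j\notin S$ and the parent of $j$ is in $S$, and put $x_j=0$ otherwise. This is a bijection from the rooted sets to the solutions of (5)–(6). Its inverse removes from $V$ every node with $x_j=1$, along with its descendants.

By (1), an $s$–$t$ path uses $\bar e_j$ exactly when it uses $e_i$ but not $e_j$, where $i$ is the parent of $j$. Later insertions preserve this property. Hence the path of $S$ uses $\bar e_j$ exactly when $x_j=1$. Now let each $\bar e_j$ carry $(-g_j,a_j)$, let all other arcs carry $(0,0)$, and apply (2). ■

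## 3. Comparison with earlier proofs

*The proof of Haouari et al.* To solve the PCSTP on a tree, the argument in [1] passes through four stages: the program (3)–(6), a preorder numbering, a digraph joining every pair of compatible branches, and a constrained path computation. Proposition 2 replaces the first three.

It also makes the running time immediate. On a star, the digraph of [1] has $n(n+1)/2$ arcs, so applying (2) to it arc by arc gives only $O(n^2(\bar Q+1))$. The bound stated in [1] is correct, but reaching it on that digraph takes a further argument.

*The preorder recurrence.* The shortest earlier proof known to us is the take-or-skip form of [2,3]. For the present problem, it consists of the following steps:

1. Write the omitted nodes as a disjoint union of full subtrees, and total the data over each subtree.
2. Construct a depth-first numbering, and show that every full subtree is an interval beginning at its root.
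3. Define a subproblem on each suffix of this numbering, and use the interval property to verify the recurrence.

Our proof of Proposition 3 needs neither the decomposition, nor the numbering, nor the suffix subproblems. It only compares a PCSTP instance with a PCSTP instance having one node fewer, and it never looks beyond a leaf and its parent. The subtree totals accumulate as the leaves are deleted, and nothing has to be proved about them. Since the preorder proof is already short, the saving over it lies in the facts required rather than in the number of lines.

*The recursive proof.* Kumabe et al. [5] avoid an explicit numbering by solving a more general problem, in which a subtree must optimally extend an arbitrary input table. Their recursion passes such tables through the successive children of each node. In our proof, the induction involves no tables and no optimization, and it does not mention the quota.

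These are differences between proofs, and we do not claim a new algorithm. If each inserted leaf is regarded as the first child of its parent, then $e_j$ leads to the next node in preorder and $\bar e_j$ skips the subtree of $j$. Recursion (2) is therefore the take-or-skip recurrence, obtained without constructing or analyzing the preorder.

## 4. Conclusion

We have given a self-contained proof that the PCSTP on trees, with nonnegative integer prizes and an integer quota, is weakly $\mathcal{NP}$-hard and solvable in $O(n(\bar Q+1))$ time. The algorithmic part consists of the local replacement (1), checked in two cases, followed by the standard recursion (2). The same construction yields the bound for the knapsack formulation of [1].
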